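# The Cost of Learning a Disturbance Covariance Field: Minimax Regret for Path-Integral and Fixed-Penalty Control of Periodic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much closed-loop cost is lost by not knowing a spatially varying, slowly drifting disturbance covariance. The plant is a uniformly elliptic diffusion on the $n$-torus with known Lipschitz control-affine drift, bounded controls and a quadratic control penalty. The covariance is Lipschitz in space and changes in time at a rate at most a known $\epsilon$. The state is sampled with period $h\ge0$. Regret over a horizon $T$ is measured against the best continuous-time controller that knows the entire field.

Suppose that $n\ge4$, the state cost is Lipschitz and nonconstant, and the input matrix vanishes nowhere. For a fixed penalty, the minimax regret is
$$T^{(n-6)_+/(n-2)}+T\epsilon^{4/(n-1)}+Th,$$
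up to constant factors and an additive constant. If the plant is fully actuated and the penalty is tied to the inverse covariance, as in path-integral control, exactly one further term appears:
$$T\min\{h^{1/2},\ (h/T)^{2/(n+2)}+(h\epsilon)^{2/(n+3)}\}.$$
For $n\le3$ we prove upper bounds only. In particular, a static field observed in continuous time can be learned with bounded total regret if and only if $n\le6$. The rates are attained without exploration and without knowing the visitation measure. In the path-integral case with a large enough control set, they are attained by Model Predictive Path Integral (MPPI) control with polynomially many exact rollouts.

## I. Introduction

Path-integral control [2] and its sampling implementation MPPI [3] compute a control by averaging simulated trajectories with exponential weights. The disturbance covariance enters twice. It generates the rollouts, and through a coupling constraint it fixes the control penalty.

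Yoon and Kim [1] studied the case where this covariance is an unknown field, Lipschitz in space and slowly varying in time. They estimate it cell by cell with spatial smoothing, and give conditions under which adaptation tightens a stability certificate. Their error bound retains a smoothing bias and a drift allowance that grows with the horizon. Their estimator also uses the stationary visitation probabilities. They point out that a tighter certificate need not mean a lower task cost, and they leave both that issue and directed exploration for future work.

We address the underlying question: *how much actual cost must any controller lose because the covariance field is unknown?* We work with a diffusion model, where the path-integral representation is exact, and keep the regularity assumptions of [1] on the field. Under the assumptions of Section III and for $n\ge4$, the answer for a fixed control penalty is
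$$\underbrace{T^{(n-6)_+/(n-2)}}_{\text{learning}}+\underbrace{T\epsilon^{4/(n-1)}}_{\text{drift}}+\underbrace{Th}_{\text{sample and hold}}. \tag{1}$$
The coupling constraint adds
$$T\min\{h^{1/2},\ (h/T)^{2/(n+2)}+(h\epsilon)^{2/(n+3)}\}. \tag{2}$$
No logarithmic factor separates the upper and lower bounds.

The exponents have a simple origin. By time $T$ the path has read the covariance down to the scale $r=T^{-1/(n-2)}$. An unseen feature of width $r$ has height $r$, but it moves the optimal control by only $r^2$. It therefore costs $r^4$ per unit time. We make four contributions.

1. **Estimator convergence (Theorem 1).** A smoothed recursion tracks the field in the negative Sobolev norm $H^{-1}$, under any admissible policy.
2. **Plug-in analysis (Theorem 2, Corollary 1).** The value gradient is Lipschitz in the covariance for this weak norm. This gives regret bounds in every dimension, and a finite-sample MPPI version when the control set is large enough.
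3. **Minimax theorem (Theorem 3).** For $n\ge4$, no admissible policy improves on these rates, however it explores. The converse holds for every plant in our class with nonconstant state cost and nowhere-vanishing input matrix.
4. **Payoff in task cost (Corollary 2).** Adaptation gives a strictly lower expected cost than any fixed feedback whose mean-square mismatch exceeds a constant times the rate per unit time.

## II. Related Work

**MPPI and path-integral control.** Recent stability and finite-sample results for MPPI include [4]–[6]. They address the error of the planner rather than the statistical cost of learning the noise. The problem studied here comes from [1].

**Regret in stochastic control.** Performance gaps that are quadratic in a parameter error underlie [7] and [8]. Blanchet, Hao and Xu [9] obtain nearly logarithmic episodic regret, uniformly in the time step, for an unknown parametric drift and an unknown *constant* covariance. Wang, Blanchet and Glynn [10] study fast policy-regret rates in discrete time, including known dynamics with an unknown noise law. Jin, Xu and Yang [11] learn nonparametric drift and volatility with polynomial regret. These models differ from ours. We know of no earlier matching regret bounds for an unknown covariance field.

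**Estimation of diffusion coefficients.** Hoffmann and Ray [12] give minimax $L^2$ rates from one high-frequency path. Ribordy [13] treats independent paths. He bounds the $\chi^2$ divergence between transition densities, and shows that for $n\ge3$ the number of paths limits accuracy at every sampling rate. These are the closest antecedents of our Lemmas 5 and 7. Here the loss is a control error at the current state of an adaptively controlled path.

**Stochastic approximation and Sobolev geometry.** The link between additive functionals and $H^{-1}$ goes back to [14]; see [15] for its statistical use. Mou shows that the Markovian error in policy evaluation is controlled by the approximation error [16], and uses Sobolev proximal steps in [17]. Our recursion uses related ideas within projected online gradient descent [18]. Lemma 4 is a variant of online tree regression [19], and the converse follows Assouad's method [20].

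### Paper Organization

Section III gives the model. Section IV treats the estimator, its convergence, the plug-in controller, the converse, and the minimax and payoff theorems. Section V discusses consequences and limitations.

## III. Problem Setup and Notation

We consider
$$dX_t=\big(b(X_t)+G(X_t)u_t\big)dt+\Sigma_t(X_t)^{1/2}dW_t,\qquad X_0=x_0, \tag{3}$$
with $X_t\in\mathbb R^n$ and $u_t\in U\subset\mathbb R^m$. All coefficients are $\mathbb Z^n$-periodic, so the operating region is the torus $\mathbb T^n$. The deterministic field $\Sigma=(\Sigma_t)_{t\ge0}$ is unknown. An Euler step of (3) has the form of the plant in [1].

### A. Cost and the Coupling Constraint

The cost of a policy $\pi$ is
$$J_T(\pi,\Sigma)=\mathbb E\int_0^T\ell(X_t,\Sigma_t(X_t),u_t)\,dt,\qquad \ell(x,A,u)=q(x)+\tfrac12u^\top R(A)u .$$
We treat two cases.

- **(F) Fixed penalty.** $R(A)$ is a constant positive-definite matrix.
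- **(C) Coupled penalty.** $m=n$, $G=I$ and $R(A)=\lambda A^{-1}$ with $\lambda>0$. This is the constraint of [1], where the penalty matrix is written $R^\top R$.

In case (C), MPPI with model field $a$ at state $x$ draws $M$ independent rollouts $dZ=b(Z)dt+a(Z)^{1/2}dW$ from $x$. With planning horizon $T_p$ and step $\Delta$, it returns
$$u^{\rm MPPI}=\frac{\sum_j w^{(j)}v^{(j)}}{\sum_jw^{(j)}},\qquad w=e^{-\lambda^{-1}\int_0^{T_p}q(Z_s)ds},\qquad v=\frac1\Delta\int_0^\Delta a(Z_s)^{1/2}dW_s. \tag{4}$$

### B. Policies and Regret

Let $T\ge2$, and let either $h=0$ or $1/h\in\mathbb N$.

For $h=0$, a policy is a $U$-valued progressively measurable functional of the path and of an independent random seed. The closed-loop law is defined by Girsanov's theorem. The quadratic variation $\langle X\rangle$ reveals $\Sigma_t(X_t)$ for $t>0$.

For $h>0$, put $t_i=ih$. The control is held on $[t_i,t_{i+1})$ and depends only on the seed and on $X_{t_0},\dots,X_{t_i}$. We write $\underline t$ for the last sampling time not after $t$, with $\underline t=t$ if $h=0$.

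Define
$$\mathrm{Reg}(\pi,\Sigma)=J_T(\pi,\Sigma)-\inf_{\pi'}J_T(\pi',\Sigma),$$
where $\pi'$ ranges over all continuous-time policies. The benchmark thus knows the whole field, including its future.

### C. Notation

For matrices, $|\cdot|$ is the Frobenius norm and $A:B=\operatorname{tr}(A^\top B)$. Let $e_k(x)=e^{2\pi ik\cdot x}$, and let $f[k]$ be the Fourier coefficients of a function or measure. Put
$$\langle k\rangle=(\Lambda^2+4\pi^2|k|^2)^{1/2},\qquad \|f\|_s^2=\sum_{k\in\mathbb Z^n}\langle k\rangle^{2s}|f[k]|^2,$$
with inner product $\langle\cdot,\cdot\rangle_s$. The constant $\Lambda\ge1$ is fixed in Lemma 1. Thus $\|\cdot\|_0$ is the $L^2$ norm and $\|f\|_1^2=\Lambda^2\|f\|_0^2+\|\nabla f\|_0^2$.

Constants $c,C>0$ may depend on $n,b,G,q,R,U,x_0$ and on $L_\sigma,\mu_{\rm lo},\mu_{\rm hi}$ below. They never depend on $T,\epsilon,h$, the field or the policy.

### D. Assumptions

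**Assumption 1 (Slow Time Variation).** $|\Sigma_t(x)-\Sigma_s(x)|\le\epsilon|t-s|$, where $0\le\epsilon\le1$.

**Assumption 2 (Spatial Smoothness).** $|\Sigma_t(x)-\Sigma_t(y)|\le L_\sigma|x-y|$, where $L_\sigma>0$.

**Assumption 3 (Bounded Covariance).** $\mu_{\rm lo}I\preceq\Sigma_t(x)\preceq\mu_{\rm hi}I$, where $0<\mu_{\rm lo}<\mu_{\rm hi}$.

**Assumption 4 (Known Data).** The maps $b,G,q$ are Lipschitz. The set $U$ is compact and convex, with $0$ in its interior. The controller knows everything except $\Sigma$.

The last assumption is used only for lower bounds.

**Assumption 5 (Nontrivial Task).** The function $q$ is not constant, and $G(x)\ne0$ for every $x$.

Let $\mathrm{Reg}^*=\inf_\pi\sup_\Sigma\mathrm{Reg}(\pi,\Sigma)$, over policies with sampling period $h$ and fields satisfying Assumptions 1–3. Define
$$\mathcal R_{\rm learn}=\begin{cases}1,&n\le6,\\ T^{(n-6)/(n-2)},&n\ge7,\end{cases}\qquad D(\epsilon)=\begin{cases}\epsilon^2,&n\le2,\\ \epsilon^2\log^2(e/\epsilon),&n=3,\\ \epsilon^{4/(n-1)},&n\ge4,\end{cases}$$
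with $D(0)=0$. Let $\mathcal R_{\rm gain}$ be the quantity (2), and set
$$\mathcal R=\mathcal R_{\rm learn}+TD(\epsilon)+Th+\begin{cases}0&\text{in case (F)},\\ \mathcal R_{\rm gain}&\text{in case (C)}.\end{cases} \tag{5}$$

## IV. Main Results

Assumptions 1–4 hold throughout this section.

### A. Online Noise Covariance Estimator

#### 1) Estimator Update

Let $\mathcal K$ be the set of static fields satisfying Assumptions 2 and 3. Fix a smooth even function $\chi:\mathbb R^n\to[0,1]$ equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Let $Q_K$ be the Fourier multiplier $\chi(k/K)$.

Let $\mathcal K^+\supset\mathcal K$ consist of the fields with $\frac12\mu_{\rm lo}I\preceq a\preceq2\mu_{\rm hi}I$ and Lipschitz constant at most $\|\check\chi\|_{L^1}L_\sigma$. For $a\in\mathcal K$ we have $\|Q_Ka-a\|_\infty\le C/K$. Hence there is $K_0\ge1$ such that $Q_K\mathcal K\subset\mathcal K^+$ for all $K\ge K_0$.

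If $f$ is a difference of two members of $\mathcal K^+$, it is bounded and Lipschitz, so
$$\|f\|_{L^4}^4\le\|f\|_{-1}\big\||f|^2f\big\|_1\le C\|f\|_{-1}\|f\|_{L^4}^2 .$$
Therefore
$$\|f\|_0^2\le\|f\|_{L^4}^2\le C\|f\|_{-1}. \tag{6}$$

For $h>0$, form the residuals $\hat w_i=X_{t_{i+1}}-X_{t_i}-h(b(X_{t_i})+G(X_{t_i})u_{t_i})$ and put $Y_i=\hat w_i\hat w_i^\top/h$. Itô's isometry and the Burkholder inequality give
$$Y_i=\Sigma_{t_i}(X_{t_i})+\beta_i+\xi_i,\qquad|\beta_i|\le C\sqrt h,\quad\mathbb E[\xi_i|\mathcal F_{t_i}]=0,\quad\mathbb E[|\xi_i|^2|\mathcal F_{t_i}]\le C. \tag{7}$$

The estimate $\hat\Sigma_j$ is available at time $2j$, starting from $\hat\Sigma_0=\mu_{\rm lo}I$. Its innovation is the matrix-valued measure on $\mathbb T^n$
$$\nu_j=\begin{cases}h\sum_{t_i\in[2j+1,2j+2)}\big(\hat\Sigma_j(X_{t_i})-Y_i\big)\delta_{X_{t_i}},&h>0,\\[2pt] \int_{2j+1}^{2j+2}\big(\hat\Sigma_j-\Sigma_t\big)(X_t)\,\delta_{X_t}\,dt,&h=0.\end{cases}$$

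Let $S(K)$ equal $1$ for $n\le2$, $1+\log K$ for $n=3$, and $K^{n-3}$ for $n\ge4$. Then $\sum_{|k|\le K}\langle l-k\rangle^{-3}\le CS(K)$, uniformly in $l\in\mathbb Z^n$. For constants $\alpha,\delta\in(0,1]$, define $K_j^\circ$ by $K_j^\circ S(K_j^\circ)=K_0S(K_0)+\delta j$, and set
$$\bar K=K_0\min\{\epsilon^{-1/\max(n-1,2)},\,h^{-1/4}\},\qquad K_j=\min(K_j^\circ,\bar K),\qquad S_j=S(K_j).$$
Negative powers of zero are infinite. Since $K_jS_j$ increases by at most $\delta$ per step,
$$K_{j+1}-K_j\le\delta/S_j,\qquad S_{j+1}-S_j\le\delta/K_{j+1}. \tag{8}$$
The update is
$$\boxed{\ \hat\Sigma_{j+1}=\Pi_{j+1}\Big(\hat\Sigma_j-\frac{\alpha}{S_j}\sum_{|k|\le K_j}\frac{\nu_j[k]}{\langle k\rangle}\,e_k\Big)\ } \tag{9}$$
Here $\Pi_{j+1}$ is the $\|\cdot\|_{-1/2}$-projection onto the members of $\mathcal K^+$ with frequencies $|k|\le K_{j+1}$. This set is finite-dimensional, compact and convex.

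**Interpretation.** The gain at frequency $k$ is proportional to $1/\langle k\rangle$. Coarse features, which matter most for control, are tracked quickly. Fine features are averaged over longer times. Data from the first half of each block are not used, which gives the noise time to spread the state.

#### 2) Excitation by the Noise

**Lemma 1 (Visitation under Any Policy).** *Let $dX=B_t\,dt+a_t(X)^{1/2}dW$, where $B$ is progressively measurable with $|B|\le C$, and $a_t\in\mathcal K^+$ is deterministic and measurable in $t$. Conditionally on $\mathcal F_s$, the following hold.*

*(a) For $0<\tau\le1$, the density of $X_{s+\tau}-X_s$ lies between $c\tau^{-n/2}e^{-C|y|^2/\tau}$ and $C\tau^{-n/2}e^{-c|y|^2/\tau}$. The density $p_t$ of $X_t$ on $\mathbb T^n$ satisfies $p_t\le C(1+(t-s)^{-n/2})$ for $t>s$, and $p_t\ge c$ for $t\ge s+1$.*

*(b) If $\Lambda$ is a large enough constant, then $\mu=\int_{s+1}^{s+2}p_t\,dt$ satisfies*
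$$\|\mu f\|_{-1}\le C\|f\|_{-1},\qquad\langle\mu f,f\rangle_{-1}\ge c\|f\|_{-1}^2\qquad\text{for all }f\in L^2 .$$

*(c) For bounded $g$, $\ \mathbb E\big[|\int_{s+1}^{s+2}g(X_t)dt|^2\,\big|\,\mathcal F_s\big]\le C\|g\|_{-1}^2$.*

*Proof.* (a) By Gyöngy's theorem [21], $X$ has the one-time marginals of a Markov diffusion with the same $a$ and a bounded measurable drift. Since $a$ is Lipschitz in space, the generator is in divergence form up to a bounded first-order term. Aronson's two-sided Gaussian bounds [22] therefore apply. Periodize them for $t-s\le1$, and condition on $\mathcal F_{t-1}$ for later times.

(b) We use the following results of [23], valid for $1<P<\infty$ and for uniformly elliptic coefficients that are measurable in time and uniformly continuous in space.

- Nondivergence parabolic equations with $L^P$ data are solvable in $W^{1,2}_P$.
- Divergence equations with right side $g+\nabla\cdot F$ have solutions whose gradient is bounded in $L^P$ by $C(\|g\|_{L^P}+\|F\|_{L^P})$.

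By duality, the first result gives uniqueness of $L^P$ distributional solutions of the forward equation.

By Itô's formula, $\partial_tp=\frac12\partial_{ij}(a_{ij}p)-\nabla\cdot(\bar Bp)$ on $\mathbb T^n$, with $\bar B$ bounded. Multiply $p$ by a time cutoff that vanishes before $s+\frac12$ and equals $1$ after $s+1$. By (a) the resulting data are bounded, so $\|\nabla\mu\|_{L^{n+2}}\le C$. Hölder's inequality and the compact Sobolev embedding then give, for every $\eta>0$,
$$\|v\nabla\mu\|_0\le\eta\|\nabla v\|_0+C_\eta\|v\|_0\le(\eta+C_\eta/\Lambda)\|v\|_1 .$$
By (a), $c_1\le\mu\le C_1$. Choose $\eta$ and then $\Lambda$ so that $\eta+C_\eta/\Lambda\le c_1/2$. Multiplication by $C_1-\mu$ then has norm at most $C_1-c_1/2$ on $H^1$, and hence on $H^{-1}$. Both claims follow.

(c) Solve $\partial_tv+\frac12a_t:D^2v=-g$ with $v(s+2,\cdot)=0$. Testing with $v$ gives
$$\|v(s+1)\|_0^2+\int_{s+1}^{s+2}\|\nabla v\|_0^2\,dt\le C\|g\|_{-1}^2 .$$
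Itô's formula holds for $W^{1,2}_P$ functions when $P>n+2$ [24]. It gives
$$\int_{s+1}^{s+2} g(X_t)dt=v(s+1,X_{s+1})+\int_{s+1}^{s+2}\nabla v(t,X_t)\cdot dX_t .$$
Now use the bounds on $B$, $a$ and $p_t$. ∎

### B. Estimator Convergence

Write $f_j=\hat\Sigma_j-\Sigma_{2j}$ and $\mathbb E_j=\mathbb E[\cdot|\mathcal F_{2j}]$. Let $\mu_j$ be the density $\mu$ of Lemma 1 for $s=2j$, and put $\nu_j(\phi)=\int\phi:d\nu_j$. The next lemma shows that the noise caused by irregular visitation is proportional to the current $H^{-1}$ error.

**Lemma 2 (Moments of the Innovation).** *For every $\mathcal F_{2j}$-measurable smooth matrix field $\phi$,*
$$|\mathbb E_j\nu_j(\phi)-\langle\mu_jf_j,\phi\rangle_0|\le C(\epsilon+\sqrt h)\|\phi\|_1. \tag{10}$$
*Moreover,*
$$\mathbb E_j\sum_{|k|\le K_j}\langle k\rangle^{-3}|\nu_j[k]|^2\le CS_j\big(\|f_j\|_{-1}^2+\epsilon^2+h\big). \tag{11}$$

*Proof.* Write $f=f_j$. Time integrals and sums run over $[2j+1,2j+2)$. By (7),
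$$\nu_j(\phi)=\int(f:\phi)(X_t)dt+I_1+I_2+I_3,$$
where
$$I_1=\int\big[(f:\phi)(X_{\underline t})-(f:\phi)(X_t)\big]dt,\qquad|I_2|\le C(\epsilon+\sqrt h)\int|\phi(X_{\underline t})|dt,$$
and $I_3=-h\sum_i\xi_i:\phi(X_{t_i})$. For $h=0$, $I_1=I_3=0$.

**Mean.** The first integral has conditional mean $\langle\mu_jf,\phi\rangle_0$, and $I_3$ is centered. Lemma 1(a) bounds $I_2$. For $I_1$ we use the pointwise inequality [25]
$$|g(x)-g(y)|\le C|x-y|\big(\mathcal M|\nabla g|(x)+\mathcal M|\nabla g|(y)\big),$$
where the maximal operator $\mathcal M$ is bounded on $L^2$. With Cauchy–Schwarz and Lemma 1(a), it gives
$$\mathbb E_j|I_1|\le C\sqrt h\,\|\nabla(f:\phi)\|_0\le C\sqrt h\,\|\phi\|_1 .$$
This proves (10).

**Second moment.** Take $\phi$ to be $e_{-k}$ times a coordinate matrix. Then $\mathbb E_j(|I_2|^2+|I_3|^2)\le C(\epsilon^2+h)$. The integrand of $I_1$ is at most $C(1+|k||f(X_{\underline t})|)|X_t-X_{\underline t}|$. By (6) and $|k|\le K_0h^{-1/4}$,
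$$\mathbb E_j|I_1|^2\le Ch(1+|k|^2\|f\|_0^2)\le C(h+\|f\|_{-1}^2).$$
Lemma 1(c) now yields
$$\mathbb E_j|\nu_j[k]|^2\le C\big(\|e_{-k}f\|_{-1}^2+\|f\|_{-1}^2+\epsilon^2+h\big).$$
Since $\langle l\rangle^2\le2\langle k\rangle^2+2\langle l-k\rangle^2$, we have
$$\langle k\rangle^{-3}\langle l-k\rangle^{-2}\le4\langle l\rangle^{-2}\big(\langle k\rangle^{-3}+\langle l-k\rangle^{-3}\big).$$
Multiply by $|f[l]|^2$ and sum over $l$ and over $|k|\le K_j$. This gives $\sum_{|k|\le K_j}\langle k\rangle^{-3}\|e_{-k}f\|_{-1}^2\le CS_j\|f\|_{-1}^2$, and (11) follows. ∎

**Theorem 1 (Estimator Convergence).** *There are constants $\alpha,\delta$ such that, under every policy,*
$$\sum_{2j\le T}\mathbb E\|\hat\Sigma_j-\Sigma_{2j}\|_{-1}^2\le C\big(\mathcal R_{\rm learn}+TD(\epsilon)+Th\big).$$

*Proof.* **Step 1: The moving target.** Put $\tilde\Sigma_j=Q_{K_j}\Sigma_{2j}$ and $g_j=\hat\Sigma_j-\tilde\Sigma_j$. Define $F_j=\|g_j\|_{-1}$, $\mathcal V_j=\|g_j\|_{-1/2}^2$, and
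$$\tau_j^2=\sum_{|k|>K_j/2}\langle k\rangle^{-2}|\Sigma_{2j}[k]|^2,\qquad\omega_j=\tau_j+\epsilon S_j+\sqrt h .$$
Then $\|f_j-g_j\|_{-1}\le\tau_j$. Since $g_j$ has frequencies $|k|\le K_j$, we also have $\mathcal V_j\le CK_jF_j^2$.

By (8), the multiplier of $Q_{K_{j+1}}-Q_{K_j}$ is bounded by $C/(K_jS_j)$ and supported in $K_j/2<|k|\le2K_j$. Hence $d_j=\tilde\Sigma_{j+1}-\tilde\Sigma_j$ satisfies
$$\|d_j\|_0\le2\epsilon+C\tau_j/S_j\le C\omega_j/S_j .$$

**Step 2: Lyapunov decrease.** Define $\phi$ by $\phi[k]=\langle k\rangle^{-2}g_j[k]$, so that $\|\phi\|_1=F_j$. The projection in (9) is nonexpansive and fixes $\tilde\Sigma_{j+1}$. Therefore
$$\mathcal V_{j+1}\le\mathcal V_j-\frac{2\alpha}{S_j}\nu_j(\phi)+2F_j\|d_j\|_0+\frac{2\alpha^2}{S_j^2}\sum_{|k|\le K_j}\langle k\rangle^{-3}|\nu_j[k]|^2+2\|d_j\|_0^2 .$$
We have $\langle\mu_jf_j,\phi\rangle_0=\langle\mu_jf_j,g_j\rangle_{-1}$. So (10) and Lemma 1(b) give $\mathbb E_j\nu_j(\phi)\ge cF_j^2-C\omega_jF_j$. With (11),
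$$S_j(\mathbb E_j\mathcal V_{j+1}-\mathcal V_j)\le-(2c\alpha-C\alpha^2)F_j^2+C\omega_jF_j+C\omega_j^2 .$$
Fix $\alpha$ small. Young's inequality yields
$$S_j(\mathbb E_j\mathcal V_{j+1}-\mathcal V_j)\le-c_2F_j^2+C\omega_j^2, \tag{12}$$
with constants independent of $\delta$.

Sum (12) by parts over $2j\le T$. By (8), $(S_j-S_{j-1})\mathcal V_j\le C\delta F_j^2$. These terms are absorbed once $\delta$ is fixed small enough. Thus
$$\sum_{2j\le T}\mathbb EF_j^2\le C+C\sum_{2j\le T}\omega_j^2 .$$

**Step 3: Summing the bias.** By the choice of $\bar K$, $\epsilon^2S_j^2\le CD(\epsilon)$. If $K_j=\bar K$, then
$$\tau_j^2\le C\bar K^{-4}\|\Sigma_{2j}\|_1^2\le C(D(\epsilon)+h).$$
Otherwise $j\le K_jS_j/\delta$. Replacing $\Sigma_{2j}$ by $\Sigma_0$ in $\tau_j$ then changes it by at most $C\epsilon j/K_j\le C\epsilon S_j$.

A frequency $k$ satisfies $|k|>K_j^\circ/2$ for at most $C\langle k\rangle S(\langle k\rangle)$ indices $j$. The remaining sum is therefore at most
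$$C\sum_k\frac{\min\{T,\langle k\rangle S(\langle k\rangle)\}}{\langle k\rangle^2}|\Sigma_0[k]|^2\le C\|\Sigma_0\|_1^2\sup_{K\ge1}\frac{\min\{T,KS(K)\}}{K^4}\le C\mathcal R_{\rm learn}.$$
Finally, $\|f_j\|_{-1}\le F_j+\tau_j$. ∎

### C. Plug-In Analysis

#### 1) Sensitivity of the Value Gradient

Define
$$H(x,A,p)=\min_{u\in U}\{p\cdot(b(x)+G(x)u)+\ell(x,A,u)\}.$$
Let $\kappa(x,A,p)$ be the minimizer, and let $\mathcal Q(x,A,p;u)$ be the excess of the expression in braces over its minimum. For bounded $p$, arbitrary $p'$, and $A,A'$ between $\frac12\mu_{\rm lo}I$ and $2\mu_{\rm hi}I$,
$$\begin{aligned}\mathcal Q(x,A,p;u)&\ge c|u-\kappa(x,A,p)|^2,\\ \mathcal Q(x,A,p;\kappa(x',A',p'))&\le C(|x-x'|+|A-A'|+|p-p'|)^2.\end{aligned} \tag{13}$$
The first line is strong convexity. For the second, let $\Phi,\Phi'$ be the two objectives and $u,u'$ their minimizers. Then
$$c|u-u'|^2\le\Phi(u')-\Phi(u)\le(\Phi-\Phi')(u')-(\Phi-\Phi')(u)\le|u-u'|\sup_U|\nabla(\Phi-\Phi')| .$$

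In particular, $\kappa$ is Lipschitz on bounded sets. By the envelope theorem, $\partial_AH$ is $0$ in case (F) and $-\frac\lambda2A^{-1}\kappa\kappa^\top A^{-1}$ in case (C). It is therefore Lipschitz on bounded sets, and $|\partial_AH|\le C|p|^2$.

**Lemma 3 (Weak-Norm Stability).** *For each $a\in\mathcal K^+$, the equation*
$$\tfrac12a:D^2V+H(x,a,\nabla V)=\rho,\qquad\textstyle\int_{\mathbb T^n}V=0, \tag{14}$$
*has a unique solution $(V_a,\rho_a)$. For every $P<\infty$, $V_a$ is bounded in $W^{3,P}$ uniformly in $a$. Put*
$$\Gamma_a=\tfrac12D^2V_a+\partial_AH(x,a,\nabla V_a).$$
*For $a,a'\in\mathcal K^+$, let $f=a'-a$ and $w=V_{a'}-V_a$. There is a vector field $B$ with $|B|\le C$ such that*
$$\tfrac12a':D^2w+B\cdot\nabla w-(\rho_{a'}-\rho_a)=-\Gamma_a:f+O(|f|^2) \tag{15}$$
*pointwise. For $2\le P<\infty$,*
$$\|w\|_{W^{2,P}}+|\rho_{a'}-\rho_a|\le C_P\|f\|_{L^P},\qquad\|\nabla w\|_0\le C\|f\|_{-1}. \tag{16}$$

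*Proof.* **Linear estimates.** Suppose that $\frac12a:D^2w+B\cdot\nabla w-\rho=g$, with $a\in\mathcal K^+$, $|B|\le C$, $\rho$ constant and $\int w=0$. We claim that
$$\|w\|_{W^{2,P}}+|\rho|\le C_P\|g\|_{L^P},\qquad\|\nabla w\|_0\le C\|g\|_{-1}. \tag{17}$$
The Calderón–Zygmund estimate [26, Thm. 9.11] gives the first bound with $\|w\|_{L^P}+|\rho|$ added on the right. Suppose this term could not be removed. Normalize it to $1$ along a sequence with $g\to0$. Pass to a limit in which $a$ converges uniformly, $B$ weak-$*$, and $w$ weakly in $W^{2,P}$ and strongly in $W^{1,P}$.

The limit is a nonzero pair $(w,\rho)$ solving the equation with $g=0$. By bootstrapping, $w\in W^{2,P'}$ for all finite $P'$. The strong maximum principle [26, Thm. 9.6] forces $w=0$ and $\rho=0$, a contradiction.

For the second bound, solve $w'-\frac12\nabla\cdot(a\nabla w')=-g$. Then $\|w'\|_1\le C\|g\|_{-1}$. The difference $w-w'$ solves the original equation with a right side of $L^2$ norm at most $C\|w'\|_1$. Apply the first bound after subtracting the mean.

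**Existence and regularity.** For any $V$, the term $H(x,a,\nabla V)$ equals $B\cdot\nabla V$ plus a function bounded by $C$, with $|B|\le C$. So (17) bounds the solutions of (14) in $W^{2,P}$, also when $H$ is multiplied by a number in $[0,1]$. The linear problem is solvable by the method of continuity, and Schaefer's fixed-point theorem in $C^1$ gives existence. Then $H(x,a,\nabla V)\in W^{1,P}$, and [26, Thm. 9.19] gives the $W^{3,P}$ bound.

**Stability.** Subtract the two equations, set $B=\int_0^1\partial_pH(x,a',\nabla V_a+s\nabla w)\,ds$, and expand $H$ in $A$. This gives (15). The first bound in (16) and uniqueness follow from (17).

Since $\Gamma_a$ is bounded in $W^{1,n+2}$, multiplication by it is bounded on $H^1$ and on $H^{-1}$. By (6), the remainder in (15) has $L^2$ norm at most $C\|f\|_{-1}$. The second bound in (17) completes the proof. ∎

Write $\kappa_a(x)=\kappa(x,a(x),\nabla V_a(x))$. We abbreviate $V_t,\rho_t,\kappa_t$ for the objects attached to $\Sigma_t$. By (16), $V_t$ and $\nabla V_t$ are $C\epsilon$-Lipschitz in time, uniformly in space. The feedback $\kappa_t(x)$ is Lipschitz in $(t,x)$. Define
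$$\mathcal E(\pi,\Sigma)=\mathbb E\int_0^T\mathcal Q\big(X_t,\Sigma_t(X_t),\nabla V_t(X_t);u_t\big)dt .$$

**Proposition 1 (Regret as Control Error).** *For every policy,*
$$|\mathrm{Reg}(\pi,\Sigma)-\mathcal E(\pi,\Sigma)|\le\tfrac12\mathcal E(\pi,\Sigma)+C(1+\epsilon^2T).$$

*Proof.* Let $z$ solve
$$\partial_tz+\tfrac12\Sigma_t:D^2z+(b+G\kappa_t)\cdot\nabla z=-\partial_tV_t,\qquad z(T,\cdot)=0 .$$
Then $z(t,x)=\mathbb E_{t,x}\int_t^T\partial_sV_s(X_s)ds$ under the feedback $\kappa_s$. The lower density bound in Lemma 1(a) is a Doeblin condition, so the initial state is forgotten exponentially fast. Hence $\operatorname{osc}_xz(t,\cdot)\le C\epsilon$.

Extend $z$ by zero after $T$. The local $W^{1,2}_P$ estimate on unit time intervals, applied after subtracting a constant, gives $|\nabla z|\le C\epsilon$.

Itô's formula for $V+z$ gives
$$J_T(\pi,\Sigma)=J^\circ+\mathcal E+\mathbb E\int_0^T\nabla z\cdot G\,(u_t-\kappa_t(X_t))\,dt-\mathbb EV_T(X_T),$$
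where $J^\circ=\int_0^T\rho_tdt+V_0(x_0)+z(0,x_0)$ does not depend on $\pi$. By (13), the integrand is at most $\frac12\mathcal Q+C\epsilon^2$ in absolute value. Now $\mathcal E\ge0$, with equality for the feedback $\kappa_t$. The optimal cost is therefore within $C(1+\epsilon^2T)$ of $J^\circ$, and the claim follows. ∎

#### 2) The Local Gain

In case (C), the control also depends on the single matrix $\Sigma_t(X_t)$. For $h=0$ this matrix is observed, and we set $\hat A_t=\Sigma_t(X_t)$. For $h>0$ it needs its own estimator.

**Lemma 4 (Gain Estimator).** *For $h>0$ there are causal estimates $\hat A_{t_i}$ between $\mu_{\rm lo}I$ and $\mu_{\rm hi}I$ such that, under every policy,*
$$h\sum_{t_i<T}\mathbb E|\hat A_{t_i}-\Sigma_{t_i}(X_{t_i})|^2\le C(\mathcal R_{\rm gain}+Th).$$

*Proof.* We give one estimator for each branch of the minimum in (2). Projecting onto the stated range can only reduce the error.

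**Recent average.** Average the last $N=\lceil h^{-1/2}\rceil$ values of $Y$. By (7), the mean-square error is at most $C(1/N+Nh)\le C\sqrt h$. The first $N$ steps contribute at most $CNh$.

**Dyadic cells.** Restart the following procedure every $N$ samples, where now
$$N=\big\lceil\min\{T/h,\ (h\epsilon)^{-(n+2)/(n+3)}\}\big\rceil .$$
Give the sample $Y_i$ to every dyadic cube of $\mathbb T^n$ containing $X_{t_i}$. A cube of side $2^{-l}$, $l\ge0$, is *full* once it has received $4^l$ samples. Its value is the mean of those first $4^l$ samples. Predict with the smallest full cube containing the current state. Such a cube exists except at the first step of a window.

Whenever a cube is used, the next sample goes to one of its children that is not yet full. So a cube of level $l$ is used at most $2^n4^{l+1}$ times. Each use has error at most
$$C(2^{-l}+\sqrt h+\epsilon Nh)+4^{-l}|\Xi|,$$
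where $\Xi$ is the sum of the $\xi_i$ over the first (at most) $4^l$ samples of the cube.

There are at most $n_l=\min(2^{nl},4^{-l}N)$ full cubes of level $l$. The selection of samples is predictable, so the sum of $\mathbb E|\Xi|^2$ over all cubes of level $l$ is at most $C4^ln_l$. The terms $2^{-l}$ and $4^{-l}|\Xi|$ therefore contribute at most $C\sum_ln_l\le CN^{n/(n+2)}$ to the expected total squared error of a window.

The error per sample is thus at most $C(N^{-2/(n+2)}+h+(\epsilon Nh)^2)$. Substituting $N$ gives the second branch. ∎

#### 3) The Adaptive Controller

Set $u_t=0$ for $t<1$. For $t\in[2j+1,2j+3)$, apply
$$u_t=\kappa(X_{\underline t},\hat A_{\underline t},\hat p_t),\qquad\hat p_t=\nabla V_{\hat\Sigma_j}(X_{\underline t}). \tag{18}$$
In case (F), $\kappa$ does not depend on its second argument.

**Theorem 2 (Regret Upper Bound).** *In every dimension and in both cases, the controller (18) satisfies $\sup_\Sigma\mathrm{Reg}(\pi,\Sigma)\le C\mathcal R$.*

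*Proof.* Let $t\in[2j+1,2j+3)$. By (13) and Lemma 3, the integrand of $\mathcal E$ is at most a constant times
$$|X_t-X_{\underline t}|^2+\epsilon^2+|\hat A_{\underline t}-\Sigma_{\underline t}(X_{\underline t})|^2+|\nabla V_{\hat\Sigma_j}-\nabla V_{\Sigma_{2j}}|^2(X_t).$$
The third term is absent in case (F). The first has mean at most $Ch$.

Since $t\ge2j+1$, the density of $X_t$ given $\mathcal F_{2j}$ is bounded. By (16), the last term therefore has mean at most $C\,\mathbb E\|f_j\|_{-1}^2$. Integrate in $t$, and apply Theorem 1, Lemma 4 and Proposition 1. ∎

**Corollary 1 (Finite-Sample MPPI).** *In case (C) there is a radius $U_0$, independent of $U$, with the following property. If $U\supset B(0,U_0)$, Theorem 2 remains true with*
$$\hat p=-\lambda\hat\Sigma_j(x)^{-1}u^{\rm MPPI}.$$
*Here (4) is evaluated at the current state $x$ with $a=\hat\Sigma_j$, $\Delta=1/T$, $T_p=C\log T$ and $M=\lceil T^{C'}\rceil$. It is recomputed at every sampling time if $h>0$, and at the multiples of $1/\lceil T\rceil$ if $h=0$.*

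*Proof.* For $a\in\mathcal K^+$, let $\psi>0$ be the principal periodic eigenfunction,
$$\tfrac12a:D^2\psi+b\cdot\nabla\psi=\lambda^{-1}(q-\rho)\psi,\qquad\max\psi=1 .$$
We have $|\rho|\le\|q\|_\infty$. Harnack's inequality and the $W^{2,P}$ estimate give $\psi\ge c$ and $|a\nabla\log\psi|\le U_0$, with constants independent of $U$. So $-\lambda\log\psi$ solves (14) up to an additive constant, and $\kappa_a=a\nabla\log\psi=-a\nabla V_a/\lambda$.

Let $u_\infty=\mathbb E[wv]/\mathbb Ew$. The weights lie in $[e^{-CT_p},e^{CT_p}]$, and the variables $w^{(j)}(v^{(j)}-u_\infty)$ are independent and centered. Hence
$$\mathbb E|u^{\rm MPPI}-u_\infty|^2\le Ce^{CT_p}/(M\Delta).$$

Let $\mathbb Q$ have density $e^{\rho T_p/\lambda}w\,\psi(Z_{T_p})/\psi(x)$. Under $\mathbb Q$ the rollout has drift $b+\kappa_a$, and
$$u_\infty=\frac{\mathbb E_{\mathbb Q}[v/\psi(Z_{T_p})]}{\mathbb E_{\mathbb Q}[1/\psi(Z_{T_p})]} .$$
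By the Doeblin condition, $\mathbb E_{\mathbb Q}[1/\psi(Z_{T_p})|\mathcal F_\Delta]$ is within $Ce^{-cT_p}$ of its mean, which is at least $1$. Therefore $|u_\infty-\mathbb E_{\mathbb Q}v|\le Ce^{-cT_p}\Delta^{-1/2}$. Also
$$\mathbb E_{\mathbb Q}v=\frac1\Delta\int_0^\Delta\mathbb E_{\mathbb Q}\kappa_a(Z_s)ds=\kappa_a(x)+O(\sqrt\Delta).$$

The stated parameters thus give $\mathbb E|\hat p-\nabla V_a(x)|^2\le C/T$. For $h=0$, holding $\hat p$ between planning times adds another $C/T$. By (13), the bound on $\mathcal E$ increases by at most a constant factor and an additive constant. Theorem 1 and Lemma 4 still apply, since they hold under every policy. ∎

### D. Converse

In this subsection $n\ge4$, Assumption 5 holds, and $\pi$ is an arbitrary policy.

#### 1) The Family of Hard Fields

**A sensitive region.** Let $\bar a=\sigma^2I$ with $\sigma^2=(\mu_{\rm lo}+\mu_{\rm hi})/2$, and let $\bar V=V_{\bar a}$. The set $\{\nabla\bar V=0\}$ is nonempty. It is not the whole torus, because $q$ is not constant. For small $\eta$, the control $\kappa_{\bar a}$ is interior to $U$ on the open set $\{0<|\nabla\bar V|<\eta\}$.

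The matrix $\Gamma_{\bar a}$ cannot vanish throughout that set. If it did, we would have $|D^2\bar V|\le C|\nabla\bar V|^2$ there. Then $\log|\nabla\bar V|$ would have bounded gradient wherever it is finite. This is impossible on a segment that ends at its first zero of $\nabla\bar V$.

We can therefore fix a small closed ball $O\subset\mathbb T^n\setminus\{x_0\}$ and a symmetric matrix $E$ with $|E|=1$ such that, on $O$,
$$\kappa_{\bar a}\in\operatorname{int}U,\qquad\nabla\bar V\ne0,\qquad\Gamma_{\bar a}:E>0 .$$
If $a\to\bar a$ uniformly within $\mathcal K$, Lemma 3 gives $V_a\to\bar V$ in $C^2$. These three properties therefore persist for $a$ near $\bar a$. Since $x_0\notin O$, Lemma 1(a) bounds the density of $X_t$ on a fixed neighborhood of $O$, uniformly in $t$.

**Bumps.** Fix a smooth radial $\varphi\ge0$ supported in the open unit ball and equal to $1$ on $B(0,\frac12)$. For a constant $\gamma\ge1$ and small $r$, choose $N\ge c_\gamma r^{-n}$ disjoint balls $B(z_i,3\gamma r)\subset O$. Put $B_i=\bar B(z_i,r)$.

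We use two families $a^\theta$, $\theta\in[0,1]^N$, specified in Lemmas 5 and 7. In each, $a^0=\bar a$, $a^\theta=\bar a$ outside $\bigcup_iB_i$, and on $B_i$ the field depends only on $\theta_i$. Moreover $|\nabla a^\theta|\le Cc_0$ and $|\partial_{\theta_i}a^\theta|\le Cc_0r$, where $c_0$ is a small constant.

**Epochs.** If $\epsilon T\le8r$, take a single epoch of length $T_e=T$ and set $\Sigma_t=a^\theta$, with $\theta$ uniform on $\{0,1\}^N$. Call every time *active*.

Otherwise, take epochs of length $T_e=r/\epsilon$. On epoch $j$ set
$$\Sigma_t=a^{\zeta(t/T_e-j)\theta^j},\qquad\zeta(s)=\min(1,4s,4-4s),$$
with independent uniform $\theta^j\in\{0,1\}^N$. Call the times with $\zeta=1$ active.

For small $c_0$, Assumptions 1–3 hold. In both cases $T_e\le\min(T,8r/\epsilon)$, and the active times in $[1,T]$ have measure at least $T/8$.

**Reduction to pairs.** Fix an active time $t\ge1$. Let $\Sigma,\Sigma'$ differ only in bit $i$ of the current epoch, which is $0$ for $\Sigma$ and $1$ for $\Sigma'$. Let $\mathbb P,\mathbb P'$ be the laws of a record that determines $u_t$ and $X_t$. Suppose there are sets $D_i\subset B(z_i,3\gamma r)$ such that, for all such pairs,
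$$|\kappa_t-\kappa_t'|\ge s\ \text{ on }D_i,\qquad(\mathbb P\wedge\mathbb P')(X_t\in D_i)\ge cr^n. \tag{19}$$
On $D_i$, every $u$ satisfies $|u-\kappa_t|^2+|u-\kappa_t'|^2\ge s^2/2$. Sum over the disjoint sets $D_i$ and average over the bits. The average of $\mathbb E|u_t-\kappa_t(X_t)|^2$ is then at least $cs^2$.

#### 2) Three Sources of Loss

**Lemma 5 (Unvisited Bumps).** *If $r$ and $T_er^{n-2}$ are at most a small constant, then $\sup_\Sigma\mathcal E(\pi,\Sigma)\ge cTr^4$.*

*Proof.* Take
$$a^\theta(x)=\bar a+c_0r\sum_i\theta_i\,\varphi\Big(\frac{x-z_i}r\Big)E .$$
Let $v_i$ be a longest column of $G(z_i)$, normalized to unit length. Let $D_i=B(z_i+2\gamma rv_i,\gamma r)$, a ball that meets no bump. The record is the seed and the whole path up to time $t$. We verify (19) with $s=cr^2$.

**Overlap.** The two systems have the same coefficients until the path enters $B_i$ during the current epoch. By pathwise uniqueness without drift and Girsanov's theorem, $\mathbb P$ and $\mathbb P'$ agree on the event that this has not happened by time $t$.

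Cover the elapsed part of the epoch by the intervals
$$I_l=[t-(l+1)r^2,\ t-lr^2]\cap[0,t],\qquad0\le l\le T_e/r^2 .$$
If the path hits $B_i$ during $I_l$, then with conditional probability at least $\frac12$ it ends that interval in $B(z_i,Cr)$. By the density bound near $O$, the hit has probability at most $Cr^n$. By Lemma 1(a),
$$\mathbb P(X_t\in D_i\mid\mathcal F_{t-lr^2})\le C|D_i|+C\min\{1,(\gamma^2/l)^{n/2}\}.$$
Sum over $l$, and use $\mathbb P(X_t\in D_i)\ge c|D_i|$. This gives
$$(\mathbb P\wedge\mathbb P')(X_t\in D_i)\ge|D_i|\big(c-C(\gamma^{2-n}+r^n+T_er^{n-2})\big),$$
with $c,C$ independent of $\gamma$. Fix $\gamma$ large. The overlap bound follows.

**Separation.** Let $a=\Sigma_t$, $a'=\Sigma_t'$ and $w=V_{a'}-V_a$. Put $\Psi(y)=r^{-2}\nabla w(z_i+ry)$. On $D_i$ both fields equal $\bar a$ and both controls are interior, so
$$\kappa_{a'}(x)-\kappa_a(x)=-r^2R(\bar a)^{-1}G(x)^\top\Psi\Big(\frac{x-z_i}r\Big).$$
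Suppose the separation fails. Then there is a sequence of pairs with $r\to0$ along which $\inf_{D_i}|\kappa_{a'}-\kappa_a|/r^2\to0$. We may assume that $z_i\to z\in O$ and $v_i\to v$, with $v$ in the range of $G(z)$.

We have $\|a'-a\|_{L^P}\le Cr^{1+n/P}$. By (16) and the Sobolev inequality, on the rescaled period cell,
$$\|\nabla\Psi\|_{L^P}\le C_P\quad(2\le P<\infty),\qquad\|\Psi\|_{L^{2n/(n-2)}}\le C .$$
Also $|\rho_{a'}-\rho_a|=o(r)$. A subsequence of $\Psi$ therefore converges locally uniformly to a curl-free field $\Psi_\infty\in L^{2n/(n-2)}(\mathbb R^n)$. Dividing (15) by $r$ and passing to the limit gives
$$\tfrac12\sigma^2\,\nabla\cdot\Psi_\infty=-c_0(\Gamma_{\bar a}(z):E)\,\varphi .$$
By Liouville's theorem, $\Psi_\infty$ is the Newtonian field of this radial source. So $\Psi_\infty(y)=-c'y/|y|^n$ for $|y|\ge1$, with $c'>0$.

On $\bar B(2\gamma v,\gamma)$ we have $v\cdot y>0$. Since $v$ is in the range of $G(z)$, the vector $G(z)^\top\Psi_\infty(y)$ does not vanish on this compact ball. This is a contradiction. The lemma follows from the reduction to pairs and (13). ∎

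**Lemma 6 (Sample and Hold).** *There is a fixed static field $a\in\mathcal K$ such that $\mathcal E(\pi,a)\ge cTh$.*

*Proof.* The separation in Lemma 5, for one fixed $r$, gives a field with $\kappa_a\not\equiv0$. Since $\kappa_a$ vanishes at a minimum of $V_a$, it is not constant. So $\kappa_a[k]\ne0$ for some $k\ne0$.

Let $h>0$, $t\ge1$ and $s=t-\underline t>0$. By Lemma 1(a), $X_{\underline t}$ has density at least $c$. Given $\mathcal F_{\underline t}$, the law of $X_t-X_{\underline t}$ dominates a constant times the uniform law on $B(0,\sqrt s)$. Since $u_t$ is $\mathcal F_{\underline t}$-measurable,
$$\mathbb E|u_t-\kappa_a(X_t)|^2\ge c\operatorname*{avg}_{|y|,|y'|\le\sqrt s}\|\kappa_a(\cdot+y)-\kappa_a(\cdot+y')\|_0^2\ge cs .$$
The last step keeps only the frequency $k$. Integrate in $t$. ∎

**Lemma 7 (Price of the Coupling).** *In case (C), suppose that $0<h\le r^2$, and that $r$ and $(r^4+T_er^{n+2})/h$ are at most a small constant. Then $\sup_\Sigma\mathcal E(\pi,\Sigma)\ge cTr^2-CTh$.*

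*Proof.* Take $\gamma=1$ and $D_i=B(z_i,r/2)$. Define
$$\Phi_\theta(y)=y+c_0r\sum_i\theta_i\,(y-z_i)\,\varphi\Big(\frac{y-z_i}r\Big),\qquad a^\theta=\sigma^2(D\Phi_\theta D\Phi_\theta^\top)\circ\Phi_\theta^{-1},$$
with $\Phi_\theta-\mathrm{id}$ extended periodically. We have $|D\Phi_\theta-I|\le Cc_0r$ and $|D^2\Phi_\theta|\le Cc_0$. So $\Phi_\theta$ is a diffeomorphism that maps each $B_i$ onto itself, and $a^\theta$ has the required properties.

We verify (19) with $s=cr$ at an active sampling time $t\ge1$. The record is the seed and the samples up to time $t$.

**Step 1: Separation.** On $D_i$ we have $a^\theta=(1+c_0r\theta_i)^2\bar a$, $\kappa_a=-a\nabla V_a/\lambda$ and $|\nabla V_a|\ge c$. By (16) with $P=2n$, flipping one bit changes $\nabla V_a$ by at most $Cr^{3/2}$ in the supremum norm. Hence $|\kappa_t-\kappa_t'|\ge cr$ on $D_i$.

**Step 2: One transition.** Fix a sampling interval $[s,s+h]$, a starting point $x$ and a held control. Let $p,p'$ be the two densities of $X_{s+h}$, and let $\mathsf B=B_i+\mathbb Z^n$. We claim that
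$$\int(\sqrt p-\sqrt{p'})^2\le Cr^2e^{-c\operatorname{dist}(x,\mathsf B)^2/h}. \tag{20}$$

Let $\Phi_\tau$ be the diffeomorphism in force at time $\tau$. It satisfies $|\partial_\tau\Phi_\tau|\le Cr$. By Itô's formula, $Z_\tau=\Phi_\tau^{-1}(X_\tau)$ is $\sigma$ times a Brownian motion plus a bounded drift. Let $\tilde p$ be the density of $\Phi_{s+h}(Z_{s+h})$ when that drift is deleted. Let $p^\circ$ be the $\mathcal N(x,\sigma^2hI)$ density.

The Jacobians are $1+O(r)$, and
$$|\Phi_{s+h}^{-1}(x')-\Phi_s^{-1}(x)-(x'-x)|\le Cr(|x'-x|+h).$$
The change-of-variables formula therefore gives
$$(\sqrt{\tilde p}-\sqrt{p^\circ})^2(x')\le Cr^2h^{-n/2}e^{-c|x'-x|^2/h}.$$
The Girsanov density $\mathcal L$ that restores the drift satisfies $\mathbb E(\sqrt{\mathcal L}-1)^4\le Ch^2$. By Jensen and Cauchy–Schwarz, for every Borel set $F$,
$$\int_F(\sqrt p-\sqrt{\tilde p})^2\le Ch\Big(\int_F\tilde p\Big)^{1/2}.$$
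Since $h\le r^2$, it follows that
$$\int_F(\sqrt p-\sqrt{p^\circ})^2\le Cr^2e^{-c\operatorname{dist}(x,F)^2/h}.$$
The same bound holds for $p'$. If $x\in\mathsf B$, taking $F=\mathbb R^n$ proves (20).

If $x\notin\mathsf B$, take $F=\mathsf B$. It remains to bound the integral over $\mathsf B^c$. The processes $Z,Z'$ of the two systems now start at the same point. Their drifts and their diffeomorphisms agree on $\mathsf B^c$, which the diffeomorphisms preserve. So this integral is at most the squared Hellinger distance between the laws of $Z$ and $Z'$, and hence at most their relative entropy. By Girsanov's theorem, the entropy is at most
$$Ch\,\mathbb P(X\text{ hits }\mathsf B\text{ in }[s,s+h])\le Che^{-c\operatorname{dist}(x,\mathsf B)^2/h}.$$
This proves (20).

**Step 3: Overlap.** Condition on the seed, and let $p_l,p_l'$ be the transition densities at step $l$. Put $\bar p_l=(p_l+p_l')/2$ and $k_l=\frac12(\sqrt{p_l}-\sqrt{p_l'})^2$. Since $\sqrt{p_lp_l'}=\bar p_l-k_l$,
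$$\prod_l\sqrt{p_lp_l'}\ \ge\ \prod_l\bar p_l-\sum_lk_l\prod_{l'\ne l}\bar p_{l'} .$$
Integrate over $\{X_t\in D_i\}$. The kernels $\bar p_l$ describe a plant that chooses $\Sigma$ or $\Sigma'$ by a fresh coin toss at each step. Lemma 1 applies given the tosses, so the first term contributes at least $cr^n$.

Only the at most $T_e/h+1$ steps that meet the current epoch have $k_l\ne0$. The density bound near $O$ and $h\le r^2$ give $\mathbb Ee^{-c\operatorname{dist}(X_{t_l},\mathsf B)^2/h}\le Cr^n$. By (20) and Lemma 1(a), the $l$th term contributes at most
$$Cr^{n+2}\min\big\{1,\ r^n\big(1+(t-t_{l+1})^{-n/2}\big)\big\}.$$
These terms sum to at most $Cr^n(r^4+T_er^{n+2})/h$. Hence
$$\int_{\{X_t\in D_i\}}\sqrt{d\mathbb P\,d\mathbb P'}\ge cr^n .$$
By Cauchy–Schwarz, the square of this integral is at most
$$(\mathbb P\wedge\mathbb P')(X_t\in D_i)\cdot(\mathbb P+\mathbb P')(X_t\in D_i).$$
The second factor is at most $Cr^n$, which proves (19).

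**Step 4: Integration in time.** The feedback $\kappa_t(x)$ is Lipschitz in $(t,x)$. So the averaged control error is at least $cr^2-Ch$ throughout the holding interval that follows an active sampling time. Since $T_e\ge r\ge h/r$ and $r$ is small, such intervals cover a subset of $[1,T]$ of measure at least $cT$. ∎

### E. Minimax and Payoff Theorems

**Theorem 3 (Minimax Regret).** *Let $n\ge4$, and let Assumptions 1–5 hold. In both cases (F) and (C), for all $T\ge2$, all $\epsilon\in[0,1]$ and all $h\in\{0,1,\frac12,\frac13,\dots\}$,*
$$c\,\mathcal R\le1+\mathrm{Reg}^*\le C\,\mathcal R,$$
*with $\mathcal R$ given by (5).*

*Proof.* The upper bound is Theorem 2. For the lower bound, fix a policy and recall that $T_e\le\min(T,8r/\epsilon)$. For a small constant $c_3$, Lemma 5 applies with
$$r=c_3\max\{T^{-1/(n-2)},\ \epsilon^{1/(n-1)}\}.$$
Together with Lemma 6, this gives
$$1+\sup_\Sigma\mathcal E\ge c\big(\mathcal R_{\rm learn}+TD(\epsilon)+Th\big).$$

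In case (C) with $h>0$, also take
$$r=c_3\min\big\{h^{1/4},\ \max\{(h/T)^{1/(n+2)},(h\epsilon)^{1/(n+3)}\}\big\}.$$
Then $Tr^2$ is comparable to $\mathcal R_{\rm gain}$. If $r^2<h$, this term is already covered by $Th$. Otherwise Lemma 7 applies, and Lemma 6 absorbs its term $CTh$. In all cases $1+\sup_\Sigma\mathcal E\ge c\mathcal R$.

Proposition 1 now gives
$$\mathrm{Reg}^*+C(1+\epsilon^2T)\ge c\mathcal R .$$
Since $4/(n-1)<2$, the term $\epsilon^2T$ is absorbed when $\epsilon$ is below a constant $\epsilon_0$. As $\mathrm{Reg}^*\ge0$, the claim follows in that range. For $\epsilon>\epsilon_0$, the class of fields contains the class for $\epsilon_0$, and $\mathcal R$ is of order $T$ for both. ∎

**Corollary 2 (Payoff in Task Cost).** *Let $n\ge1$, and let Assumptions 1–4 hold. For a measurable map $\bar\pi:\mathbb T^n\to U$, consider the non-adaptive feedback $u_t=\bar\pi(X_{\underline t})$, and put*
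$$\Delta_{\rm fix}^2=\frac1T\int_1^T\|\bar\pi-\kappa_t\|_0^2\,dt .$$
*If $\Delta_{\rm fix}^2>C\mathcal R/T$, the controller (18) has strictly smaller expected cost. For $\epsilon=h=0$ and $\|\bar\pi-\kappa_0\|_0>0$, this holds whenever*
$$T>C\,\|\bar\pi-\kappa_0\|_0^{-\max\{2,\,(n-2)/2\}} .$$

*Proof.* By Lemma 1(a), (13) and the Lipschitz continuity of $\kappa_t$, the fixed feedback has $\mathcal E\ge cT\Delta_{\rm fix}^2-CTh$. Apply Proposition 1 and compare with Theorem 2. ∎

## V. Discussion

**The two roles of the covariance.** The authors of [1] observe that the coupling constraint makes one matrix serve two purposes. Our results give a statistical form of that tension. As a noise model for planning, the field matters only in $H^{-1}$. As a control gain, it matters pointwise at the current state. The second role is free under continuous observation but can dominate under sampling. For $n=6$, $\epsilon=0$, integer $T$ and $h=1/T$, Theorem 3 gives bounded regret in case (F) and regret of order $\sqrt T$ in case (C).

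**Exploration.** The converse covers every policy with values in $U$. Under the hypotheses of Theorem 3, probing uncertain regions can therefore improve only the constants.

**Fields that depend on few coordinates.** Suppose $\Sigma$ depends on only $d$ known coordinates. Restrict the frequencies in (9) and the cubes in Lemma 4 to those coordinates, and use $d$ in place of $n$ in the tuning. Apart from constants, the upper-bound proofs use the dimension only to count frequencies and cubes. Theorem 2 therefore holds with $d$ in place of $n$ in (5). For planar terrain in case (F), the regret is $O(1+T\epsilon^2+Th)$.

**Limitations.**

- The analysis needs a periodic state space, nondegenerate noise and a known drift. It does not cover the general discrete-time plant of [1].
- The constants are not explicit and may be very large when the noise is weak.
- The tuning uses $\epsilon$, and Corollary 1 assumes exactly simulated rollouts. We report no numerical experiments.
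- We prove no lower bound for $n\le3$. In particular, we do not know whether the logarithm in $D(\epsilon)$ is needed for $n=3$.
- By Lemma 6, the term $Th$ can be incurred even by a sampled controller that knows the field. Where this term dominates, Theorem 3 does not determine the smaller regret relative to such a controller.

## VI. Conclusion

For uniformly elliptic periodic plants with known drift, a nontrivial task and $n\ge4$, we have determined the minimax cost of an unknown Lipschitz covariance field, jointly in the horizon, the drift rate and the sampling period. A static field observed in continuous time costs only a bounded amount up to dimension six. The path-integral coupling adds exactly the term (2).

The analysis suggests three design rules. (R1) Judge the covariance model used in the rollouts by its $H^{-1}$ error. (R2) Adapt coarse spatial features faster than fine ones, as in (9). (R3) Under the coupling constraint, estimate the local gain separately from the rollout model.
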